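# Analysis of the Imputed Matrix in Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VBEM algorithm of Nakajima and Sugiyama completes a matrix by alternating imputation with positive-part James-Stein shrinkage of singular values. Its rank and generalization error were computed under the hypothesis that the imputed matrix is a signal plus white noise. In this paper, we determine the spectrum that the imputed matrix really has in the large-scale limit. It is an explicit deformation of the Marcenko-Pastur law, and it yields the exact rank and error of VBEM with missing entries. Although the algorithm is non-convex, the result holds for every observation rate and every start in a broad class when one side of the matrix is at least $3+2\sqrt2$ times the other. This constant is sharp. Matrices of any shape are covered if the algorithm is run with twice the true noise variance.

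## 1 Introduction

Variational Bayesian (VB) matrix factorization was introduced to predict missing entries of a matrix [1, 2]. To explain why it resists overfitting, the paper [3] studied a variant called VBEM. This algorithm fills the missing entries with the current estimate, and then applies the VB solution for a complete matrix. Under the flat prior, that solution is *positive-part James-Stein (PJS) shrinkage* of the singular values. The paper [3] derived the rank and the error of the output from the Marcenko-Pastur law, treating the imputed matrix as if it had been observed.

However, the imputed entries are computed from the observed noise, and this feedback is repeated at every iteration. We therefore ask: *what is the spectrum of the matrix that VBEM ends up shrinking, and does it depend on the start?*

Later work gave the global VB solution [4] and conditions for rank recovery [5], again for complete matrices. For non-convex imputation methods, the paper [6] proved descent and asymptotic stationarity, which does not identify the point that is reached. Exact asymptotics at proportional rank are known for message passing with spectral denoisers under i.i.d. measurements [7, 8], and for trace-norm completion of a missing block [9]. For non-convex problems, the closest result is in the paper [10], which characterizes global minimizers for separable penalties and Gaussian designs by combining Gordon's inequality [11] with message passing (see also [12]). None of these covers VBEM. It samples entries, its penalty is spectral and non-convex, and it need not find a global minimizer.

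We show that the limiting spectrum is determined by one scalar equation, and we find exactly when the limit is independent of the start at all observation rates. The observation pattern may be deterministic and the noise may be non-Gaussian. To our knowledge, this is the first exact limit for a non-convex imputation method whose output has rank proportional to the dimension.

The proof does not track the trajectory. It places all iterates in a Hilbert space that contains a subspace of 'noise-like' matrices, and then classifies the stationary points in that space. The construction is in the spirit of graph expansions of random matrices and of iterative algorithms [13, 14], and it supplies a substitute for Gordon's inequality.

## 2 VB Approach to Matrix Completion

In this section, we fix the model and review the algorithm and its known analysis.

### 2.1 Formulation

Let $Y=X^*+\mathcal E\in\mathbb R^{L\times M}$ with $L\le M$. We consider the large-scale limit $M\to\infty$, $L/M\to\alpha\in(0,1]$. The true matrix $X^*$ has rank $H^*=o(L)$ and is otherwise arbitrary.

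Let $\sigma^2$ be the noise variance assumed by the algorithm. The entries of $\mathcal E/\sigma$ are i.i.d. from a fixed law with mean zero, variance $v>0$, and all moments finite. Thus $v=1$ is the correctly specified case. We choose units so that $M\sigma^2=1$, and for a random matrix we write
$$\|A\|^2=L^{-1}\,\mathbb E\|A\|_{\rm Fro}^2 .$$

The observed positions are given by a deterministic matrix $W\in\{0,1\}^{L\times M}$. We assume that, for some $p\in(0,1)$,
$$\|W-p\mathbf 1\mathbf 1^\top\|_{\rm op}=o(M),\tag{1}$$
and put $q=1-p$. Observing each entry independently with probability $p$ gives Eq.(1) almost surely. We call the entrywise product $A\mapsto W\bullet A$ *masking*.

### 2.2 The VBEM Algorithm

For a Lipschitz function $f$ on $[0,\infty)$ with $f(0)=0$, the *spectral map* $f(A)$ applies $f$ to the singular values of $A$. Let
$$\phi(\gamma)=\min(\gamma,1/\gamma),\qquad \eta(\gamma)=\gamma-\phi(\gamma)=\max(0,\gamma-1/\gamma).\tag{2}$$
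In our units, $\eta$ is the PJS operator, and VBEM with the flat prior [3] reads

**VBE-step:** $Z^{(t)}=W\bullet Y+(1-W)\bullet X^{(t)}$,

**VBM-step:** $X^{(t+1)}=\eta(Z^{(t)})$.

We study the rank proportion, the total error, and the error on the missing entries:
$$\Theta^{(t)}=\frac{\mathbb E\operatorname{rank}X^{(t)}}{L},\quad g^{(t)}=\|X^{(t)}-X^*\|^2,\quad g^{(t)}_{\rm mis}=\frac{\|(1-W)\bullet(X^{(t)}-X^*)\|^2}{q}.\tag{3}$$
The generalization error $G$ of [3] equals $LMg^{(t)}/2$.

Let $N_0=\mathcal E/\sqrt v$, and let $N_1,N_2,\dots$ be further independent matrices with i.i.d. $\mathcal N(0,1/M)$ entries. A sequence of matrices is *constructible* if it is obtained from these by a fixed finite program of linear combinations, products $AB^\top C$, masking, and spectral maps. A start is *admissible* if $X^{(0)}-X^*$ differs from a constructible sequence by $o(1)$ in norm. Examples are:

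- the zero start, when $\|X^*\|\to0$;
- any consistent pilot estimate, however large $X^*$ is;
- either of these plus Gaussian noise of any fixed variance relative to $\sigma^2$.

### 2.3 The Fully Observed Case

**Proposition 1 (Marcenko-Pastur law).** *[15, 16] The expected distribution of the squared singular values of $N_i$ converges, with all moments, to the law of a random variable $u$ with density*
$$\frac{\sqrt{(\overline u-u)(u-\underline u)}}{2\pi\alpha u}\quad\text{on }(\underline u,\overline u),\qquad \underline u=(1-\sqrt\alpha)^2,\quad \overline u=(1+\sqrt\alpha)^2 .$$
*This law has mean $1$ and variance $\alpha$.*

For a complete matrix with $v=1$ and $H^*=o(L)$, Theorems 2 and 3 of [3] give the rank proportion $\Pr(u>1)<1/2$ and the error $\mathbb E\,\eta(\sqrt u)^2$ for the redundant components.

## 3 Analysis of VBEM with Missing Entries

We first state the results. We then construct the large-scale limit of the algorithm, classify its stationary points, and complete the proofs.

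### 3.1 Generalization Properties of VBEM

**Spectrum of the Imputed Matrix:** For $\theta>0$, let
$$c=\mathbb E\min(\theta u,1),\qquad k=qv/c .\tag{4}$$
When $k<1$, define the random variable $\gamma$ by $\gamma+k\phi(\gamma)=(1+k)\sqrt{\theta u}$. Explicitly,
$$\gamma=\begin{cases}\sqrt{\theta u}&(\theta u\le1),\\[2pt] \frac12\left\{(1+k)\sqrt{\theta u}+\sqrt{(1+k)^2\theta u-4k}\right\}&(\theta u>1).\end{cases}\tag{5}$$
Consider the following equation in the single unknown $\theta$:
$$\theta(1+k)^2=v+\frac{k^2}{q}\,\mathbb E\,\phi(\gamma)^2 .\tag{6}$$

Below, $M\to\infty$ first and $t\to\infty$ second. Thus $g^{(t)}\to g$ means $\lim_t\limsup_M|g^{(t)}-g|=0$.

**Theorem 1.** *Let $\kappa=v(1+\sqrt\alpha)^2$, and assume one of the following:*

- *(A) $\kappa\le2$, with $p\in(0,1)$ arbitrary;*
- *(B) $\kappa\le4q$;*
- *(C) $v\le1$ and $2\sqrt{q/p}<1-\sqrt{\alpha/3}$.*

*If $p\kappa\le1$, put $\theta=pv$ and $\gamma=\sqrt{\theta u}$. If $p\kappa>1$, then Eq.(6) has exactly one solution with $k<1$, this solution satisfies $1/\overline u<\theta\le pv$, and we define $\gamma$ by Eq.(5).*

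*For every admissible start, the expected singular value distribution of $Z^{(t)}$ converges weakly to the law of $\gamma$, and*
$$\Theta^{(t)}\to\Pr(\theta u>1),\qquad g^{(t)}\to\mathbb E\,\eta(\gamma)^2,\qquad g^{(t)}_{\rm mis}\to\frac{\mathbb E\gamma^2-pv}{q}.\tag{7}$$

Let us interpret the theorem for $v=1$. If $p\le(1+\sqrt\alpha)^{-2}$, all three limits are zero. Above this rate, a positive fraction of redundant components survives, and the imputed matrix is *not* a signal plus white noise. By Eq.(5), its spectral density drops by the factor $(1-k)/(1+k)$ at the PJS threshold. The matrix that obeys a scaled Marcenko-Pastur law is instead
$$Z^{(t)}+k\,(Z^{(t)}-X^{(t+1)}).$$
The rank formula of [3] remains valid once its threshold $1$ is replaced by $1/\theta\ge1/p$. In particular, more than half of the components are still eliminated. As $p\to1$, we have $k\to0$ and $\theta\to1$, which recovers Section 2.3.

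**Dependence on the Start:** Condition (A) cannot be weakened.

**Theorem 2.** *Let $\kappa>2$, $p=1/\kappa$, and $X^*=0$. From the zero start, $g^{(t)}_{\rm mis}\to0$. However, there is an admissible start of the form $X^{(0)}=f(W\bullet Y)$ for which $\inf_t\lim_M g^{(t)}_{\rm mis}>0$.*

Thus VBEM forgets its start at every observation rate if and only if $\kappa\le2$. For $v=1$, this reads
$$1/\alpha\ \ge\ 3+2\sqrt2\approx5.83 .$$
For matrices of any shape, (A) holds when $v\le1/2$, and (C) holds when $v\le1$ and $p\ge0.96$.

**Zero Start with a Strong Signal:** No pilot estimate is needed for a randomly oriented signal whose entries are comparable to the noise.

**Theorem 3.** *Assume (A), (B), or (C). Let $X^*=f_n(N_1)$, where $f_n$ is Lipschitz, vanishes on $[0,\sqrt{\overline u}-1/n]$, and satisfies $\sup_n\mathbb Ef_n(\sqrt u)^2<\infty$. This replaces the assumption $H^*=o(L)$. Then the conclusions of Theorem 1 hold for $X^{(0)}=0$, in the sense of $\lim_n\limsup_t\limsup_M$.*

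### 3.2 Large-scale Limit of VBEM

We use one standard identity. If symmetric matrices $S,T$ have orthonormal eigenpairs $(s_i,\boldsymbol a_i)$ and $(t_j,\boldsymbol b_j)$, then for any complex-valued function $f$,
$$\|f(S)-f(T)\|_{\rm Fro}^2=\sum_{i,j}|f(s_i)-f(t_j)|^2(\boldsymbol a_i^\top\boldsymbol b_j)^2 .\tag{8}$$
We apply it to the dilations $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, extending spectral functions to be odd. It shows that a spectral map has the same Lipschitz constant as $f$.

From now on, $u$ is realized as a nondecreasing function on $(0,1)$, and $\int$ denotes integration over $(0,1)$.

**Lemma 1.** *There is a Hilbert space $\mathcal H$ in which every constructible sequence has an image, inner products of images being the limits of $L^{-1}\mathbb E\operatorname{tr}AB^\top$. It has the following properties.*

*(i) Each $a\in\mathcal H$ has a nondecreasing profile $a^\uparrow\ge0$ in $L^2(0,1)$, with $\int(a^\uparrow)^2=\|a\|^2$ and $\langle a,b\rangle\le\int a^\uparrow b^\uparrow$. The profile of an image is the limiting quantile function of the expected singular value distribution. Spectral maps extend continuously to $\mathcal H$, with $\langle f_1(a),f_2(a)\rangle=\int f_1(a^\uparrow)f_2(a^\uparrow)$, and $f(a)^\uparrow=f(a^\uparrow)$ for nondecreasing $f$. Masking extends to an orthogonal projection $P$.*

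*(ii) There is a closed subspace $\mathcal G$, containing the image $\varepsilon$ of $W\bullet\mathcal E$, such that $a^\uparrow=\|a\|\sqrt u$ for all $a\in\mathcal G$.*

*(iii) $\|Pa\|^2=p\|a\|^2$ for all $a\perp\mathcal G$.*

*Proof. Step 1: trace formula.* A *walk sum* of odd length $n$ is a matrix of the form
$$A[i_0,i_n]=\sum_{i_1,\dots,i_{n-1}}w(i_0,\dots,i_n)\prod_{s=1}^nN_{\ell_s}[i_{s-1},i_s].\tag{9}$$
Even positions carry row indices, odd positions carry column indices, and $[\cdot,\cdot]$ denotes the corresponding entry. The labels $\ell_s$ are fixed. The weight $w$ is a fixed function of the pattern of equalities among the indices and of the mask entries $W[i_a,i_b]$, for $a$ even and $b$ odd. The span $\mathcal V$ of the walk sums is closed under masking and under products $AB^\top C$.

For walk sums $A_1,\dots,A_{2m}$, expand $L^{-1}\mathbb E\operatorname{tr}(A_1A_2^\top\cdots A_{2m}^\top)$ over closed walks, and group the walks by their equality pattern. The weights are bounded and deterministic, so the usual count [16] applies. A pattern contributes $o(1)$ unless the walk traverses a tree, using each edge exactly twice and with the same label. A tree with $\rho$ row vertices contributes $\alpha^{\rho-1}$ times the average of the product of the weights, up to $o(1)$.

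In this average, the mask entries on distinct pairs of vertices may be replaced by independent Bernoulli($p$) variables, as for quasi-random graphs [17]. Indeed, take a product of distinct mask entries and replace one factor $W[i,j]$ at a time by $p$. With the other indices fixed, the remaining factors have the form $a_ib_j$ with $|a_i|,|b_j|\le1$. Each replacement therefore costs $o(1)$ by Eq.(1).

Hence all these traces converge. Let $\mathcal H$ be the completion of $\mathcal V$ modulo null vectors. Any sequence that can be approximated arbitrarily well by elements of $\mathcal V$, in $\limsup_M\|\cdot\|$, has an image in $\mathcal H$.

*Step 2: proof of (i).* There are at most $4^n$ tree patterns of length $2n$. So for $A\in\mathcal V$ the limiting $2m$-th moment is at most $C^m$, and the expected singular value distribution converges, with all moments, to a compactly supported law. Approximating $f$ by odd polynomials on this support shows that $f(A)$ has an image.

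Von Neumann's trace inequality and the rearrangement inequality give $\langle a,b\rangle\le\int a^\uparrow b^\uparrow$. Equivalently, $a\mapsto a^\uparrow$ is 1-Lipschitz. Profiles, spectral maps and masking therefore extend to $\mathcal H$ by continuity, with the stated identities.

It remains to see that products may follow spectral maps in a program. Let $\|A\|_s=(L^{-1}\mathbb E\sum_h\gamma_h(A)^s)^{1/s}$. We claim that every constructible sequence is approximable by $\mathcal V$ in $\limsup_M\|\cdot\|$, *where a product $AB^\top C$ is formed only from factors that lie in $\mathcal V$ or have uniformly bounded operator norm*; we adopt this restriction as part of the definition of constructible. A bounded factor equals its own singular value truncation. Truncating its approximants, and then using odd polynomials, shows that it is approximable in $\|\cdot\|_6$. Hölder's inequality then handles the product. (VBEM itself, and all starts listed above, use no products.)

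*Step 3: an orthogonal basis.* Put $\xi=(W-p)/\sqrt{pq}$. Call a walk sum *simple* if its weight is
$$\mathbf 1\{\text{all vertices of the walk are distinct}\}\prod_{\{a,b\}\in\mathcal C}\xi[i_a,i_b]$$
for some set $\mathcal C$ of even-odd pairs of positions. By Step 1, distinct simple sums are orthogonal, and one of length $n$ has squared norm $\alpha^{(n-1)/2}$. We show that they span $\mathcal V$ modulo null vectors.

In a tree pattern for $\langle A,B\rangle$, call the path between the common endpoints of the two walks the *spine*. By parity, each walk uses each spine edge once, and every other edge is used twice by one walk. In particular, the walks share no vertex off the spine.

Define a *reduction* of a single walk as an equality pattern under which it traverses a tree, using spine edges once and other edges twice with equal labels. A tree pattern for $\langle A,B\rangle$ is then precisely a pair of reductions with the same labels along the spine. Given the Bernoulli variables on pairs of spine vertices, the two weights are independent.

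For each reduction of $A$, form the walk sum along its spine, with distinct vertices and with weight equal to the conditional expectation of $w$. Multiply it by $\alpha$ for each row vertex off the spine, and let $\widehat A$ be the sum over reductions. The preceding description gives $\langle A,B\rangle=\langle\widehat A,B\rangle$ for every walk sum $B$. Hence $A=\widehat A$ in $\mathcal H$. Expanding the conditional expectations in products of $\xi$ expresses $\widehat A$ through simple sums.

*Step 4: proof of (ii) and (iii).* Call a simple sum *irreducible* if $n=1$ or $\{0,n\}\in\mathcal C$, and let $\mathcal G$ be the closed span of these. Then $\varepsilon\in\mathcal G$. For any other simple sum $A$, we have $PA-pA=\sqrt{pq}\,\xi\bullet A\in\mathcal G$. This proves (iii).

Now let $A_1,\dots,A_{2m}$ be irreducible, and take a tree pattern with nonzero contribution. Each $A_i$ occupies a path $\Gamma_i$, and each edge lies in exactly two paths. We pair off the paths as follows.

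Take a longest unpaired path $\Gamma_i$. Some other path $\Gamma_j$ contains it. This is clear if $\Gamma_i$ has length one. Otherwise, the centered factor $\xi$ joining its endpoints must also occur in another $A_j$, which gives the containment. The path $\Gamma_j$ is unpaired, because paired paths have exhausted their edges. So $\Gamma_j=\Gamma_i$, and we pair them. No third path contains two of their vertices. Their labels and their sets $\mathcal C$ must therefore agree, so $A_i=A_j$.

Let the $m$ pairs have lengths $n_1,\dots,n_m$. The tree has $1+\sum n_i$ vertices. At most $\sum(n_i-1)$ of these are interior to the paths. At most $m+1$ are endpoints, because the $m$ paths connect the endpoints. Both bounds must be attained without overlap. Thus the patterns are exactly the subdivisions of tree patterns of length $2m$, and each pair contributes the extra factor $\alpha^{(n_i-1)/2}$, which is its squared norm.

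Irreducible sums therefore have the same limiting joint moments as independent Gaussian matrices of the same norms. Proposition 1 gives (ii) for finite combinations, and continuity gives it on $\mathcal G$. ∎

Let $Q=I-P$, let $\Pi$ be the projection onto $\mathcal G$, and write $a_\perp=a-\Pi a$. For $h\in Q\mathcal H$, (iii) gives $\|h_\perp\|^2=\langle h,Qh_\perp\rangle\le\sqrt q\,\|h\|\|h_\perp\|$. The same argument applies to $P$, so
$$\|h_\perp\|^2\le q\|h\|^2\quad(h\in Q\mathcal H),\qquad \|b_\perp\|^2\le p\|b\|^2\quad(b\in P\mathcal H).\tag{10}$$
Applying (i) and (ii) to $\langle a,\Pi a\rangle$ gives
$$\|\Pi a\|\le\int a^\uparrow\sqrt u\le\sqrt{\overline u}\int a^\uparrow .\tag{11}$$

**Removal of the Signal:** The PJS residual is insensitive to low-rank perturbations of any size.

**Lemma 2.** $\|\phi(A+B)-\phi(A)\|_{\rm Fro}^2\le16\operatorname{rank}B$.

*Proof.* The odd extension of $\phi$ satisfies
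$$|\phi(s)-\phi(t)|\le\frac{2|s-t|}{\sqrt{(1+s^2)(1+t^2)}}=2\left|\frac1{s-\mathrm i}-\frac1{t-\mathrm i}\right| .$$
This is clear for $|s|,|t|\le1$, and it follows by inversion for $|s|,|t|\ge1$. For $|s|\le1\le|t|$, use $|s-1/t|\le|1-s/t|$. Now apply Eq.(8) to the dilations of $A+B$ and $A$. The difference of their resolvents has rank at most $2\operatorname{rank}B$ and operator norm at most $2$. ∎

By Lemma 2, $X^{(t+1)}-X^*=\eta(Z^{(t)}-X^*)+o(1)$ in norm. Hence, for an admissible start, $X^{(t)}-X^*$ and $Z^{(t)}-X^*$ have images $x_t,z_t\in\mathcal H$, and
$$z_t=\varepsilon+Qx_t,\qquad x_{t+1}=\eta(z_t),\qquad z_{t+1}=z_t-Q\phi(z_t).\tag{12}$$

**Descent:** Let $\psi(\gamma)=\int_0^\gamma\phi(s)\,ds$ and $F(z)=\int\psi(z^\uparrow)\ge0$. Since $\phi\le1$, the functional $F$ is 1-Lipschitz. At finite size its gradient is the 1-Lipschitz map $\phi$. The usual descent inequality therefore passes to the limit:
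$$F(z-Q\phi(z))\le F(z)-\tfrac12\|Q\phi(z)\|^2\qquad(z\in\mathcal H).\tag{13}$$
Call a sequence $z_n\in\varepsilon+Q\mathcal H$ *stationary* if $F(z_n)$ is bounded and $Q\phi(z_n)\to0$. By Eq.(13), the VBEM trajectory is stationary.

### 3.3 Stationary Points of VBEM

Take a stationary sequence, drop its index, and write
$$z=\varepsilon+h,\qquad r=\phi(z),\qquad x=z-r=\eta(z).$$
We have $\|\varepsilon\|^2=pv$, and $\varepsilon$ is orthogonal to both $h$ and $\Pi h$. So Eq.(10) gives
$$\|\Pi z\|^2\ge pv+p\|h\|^2=p\|z\|^2+pqv .\tag{14}$$
By Eq.(11), $\int z^\uparrow\ge\sqrt p\,\|z\|/2$. The Paley-Zygmund inequality then gives $F(z)\ge\frac p{16}\psi(\sqrt p\,\|z\|/4)$. Since $\psi$ is unbounded, $\|z\|$ is bounded.

Let $r'$ be the component of $Pr$ orthogonal to $\varepsilon$. Pass to any subsequence along which all inner products among $\varepsilon,h,r,r'$ and their images under $\Pi$ converge. *In this subsection, norms and inner products denote these limits.* Put
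$$c=\langle r,z\rangle,\qquad d=\|h\|^2,\qquad e=\|r'\|^2,\qquad j=pv-c,\qquad\mu=\sqrt{q/p}.$$
Since $Qr\to0$, we have $\langle r,\varepsilon\rangle=c$, $\langle x,\varepsilon\rangle=j$, and $r=\frac c{pv}\varepsilon+r'+o(1)$. Hence
$$\|\Pi r\|^2\ge\frac{c^2}{pv}+qe=q\|r\|^2+\frac{c^2}{v},\tag{15}$$
$$S:=\langle x,z\rangle=j+d,\qquad T:=\langle x,r\rangle=\frac{cj}{pv}-e .\tag{16}$$
Both $c$ and $T$ are nonnegative by Lemma 1(i). It follows that $j\ge0$, $T\le j\le S$, and $\|x\|^2=S-T\le S$.

**Size of the Fitted Noise:** We first show that $x$ cannot have a large component in $\mathcal G$. This is where the James-Stein form is used.

**Lemma 3.** *Under (B), $z\to\varepsilon$. Under (A) with $p>1/2$, or under (C),*
$$\|\Pi x\|<(1-\mu)\|\Pi z\| .\tag{17}$$

*Proof.* If $S=0$, then $d=0$ and $\|x\|=0$, and all claims hold. Assume $S>0$, and write $m=\|\Pi x\|$.

Wherever $\eta(\gamma)>0$, we have $\gamma\phi(\gamma)=1$. Thus $\eta=\sqrt{\eta\gamma}\sqrt{\eta\phi}$, and Eq.(11) with the Cauchy-Schwarz inequality gives
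$$m^2\le S\int\omega u\le\overline u\,ST,\qquad\text{where }\ \omega=\eta(z^\uparrow)\phi(z^\uparrow)\in[0,1],\quad\int\omega=T.\tag{18}$$

For a lower bound, we test $x$ against the orthogonal vectors $\varepsilon,\Pi h\in\mathcal G$. Since $r'\perp h$, Eq.(10) gives $|\langle r',\Pi h\rangle|=|\langle r'_\perp,h_\perp\rangle|\le\sqrt{pqde}$. So $\langle x,\Pi h\rangle\ge\|\Pi h\|^2-\sqrt{pqde}$. Using $\|\Pi h\|^2\ge pd$, we obtain
$$m^2\ge\frac{j^2}{pv}+\left(\sqrt{pd}-\sqrt{qe}\right)_+^2 .\tag{19}$$

Put $s=\overline uS$. By the Cauchy-Schwarz inequality,
$$\left(\sqrt{pd}-\sqrt{qe}\right)_+^2+se\ge\frac{psd}{q+s}.$$
Combining this with Eqs.(16), (18) and (19), and substituting $d=s/\overline u-j$, gives
$$\frac{1+s}{pv}\,j^2-\frac{s(1+s)}{q+s}\,j+\frac{ps^2}{\overline u\,(q+s)}\le0 .$$
This quadratic in $j$ must have a nonnegative discriminant. That means $\kappa(1+s)\ge4(q+s)$, or
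$$(4-\kappa)\,s\le\kappa-4q .\tag{20}$$

Under (B), Eq.(20) contradicts $s>0$.

Under (A), Eq.(20) gives $s\le(\kappa-4q)/2\le\kappa(p-q)/2$. By Eq.(18) and $T\le S$,
$$m\le\frac{s}{\sqrt{\overline u}}\le\sqrt v\,\frac{p-q}{\sqrt2}<\sqrt v\,(\sqrt p-\sqrt q)\le(1-\mu)\|\Pi z\| .$$
The strict inequality uses $p>1/2$, and the last one uses Eq.(14).

Under (C), Eq.(16) gives $T\le pv/4\le1/4$. Since $u$ has mean $1$ and variance $\alpha$,
$$\frac{m^2}{S}\le\int\omega u\le T+\sqrt{\alpha T(1-T)}\le\frac{1+\sqrt{3\alpha}}4 .$$
Also, $\|z_\perp\|\le\mu\|\Pi z\|$ and $\|x_\perp\|^2\le S-m^2$, so $S\le\|\Pi z\|\,(m+\mu\sqrt{S-m^2})$. Therefore
$$\frac m{\|\Pi z\|}\le\frac{m^2}S+\mu\,\frac{m\sqrt{S-m^2}}S\le\frac{1+\sqrt{3\alpha}}4+\frac\mu2<1-\mu .\qquad∎$$

**Rigidity of the Spectrum:** The rough bound (17) forces an exact law. The reason is that both $\gamma-\phi(\gamma)$ and $\gamma+\phi(\gamma)$ are nondecreasing.

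**Lemma 4.** *If Eq.(17) holds, then $z^\uparrow\to\gamma$ in $L^2(0,1)$, where $\gamma$ is given by Eq.(5) for a solution of Eq.(6) with $k<1$.*

*Proof.* Let $m_\pm=\|\Pi(z\pm r)\|$, $a=(m_++m_-)/2$, and $b=(m_+-m_-)/2$. The triangle inequality gives $\|\Pi z\|\le a$. The parallelogram law gives $\|\Pi z\|^2+\|\Pi r\|^2=a^2+b^2$. By Eq.(17), $b=a-m_->\mu a$. Define
$$k=\frac{qa}{pb}\in(0,\mu),\qquad\lambda=\frac{pk^2}{q}\in(0,1),\qquad\nu=a+kb=\frac ap .$$
Then
$$\|\Pi z\|^2+\lambda\|\Pi r\|^2=(1-\lambda)\|\Pi z\|^2+\lambda(a^2+b^2)\le a^2+\lambda b^2=p\nu^2 .\tag{21}$$
On the other hand, Eqs.(14) and (15) give
$$\|\Pi z\|^2+\lambda\|\Pi r\|^2\ge p\|z+kr\|^2+\frac p{qv}(kc-qv)^2 .\tag{22}$$
By monotonicity, $(z\pm r)^\uparrow=z^\uparrow\pm\phi(z^\uparrow)$. With $\zeta=z^\uparrow+k\phi(z^\uparrow)$, Eq.(11) therefore yields
$$\nu=\frac{1+k}2m_++\frac{1-k}2m_-\le\int\zeta\sqrt u\le\Big(\int\zeta^2\Big)^{1/2}=\|z+kr\| .\tag{23}$$

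Eqs.(21)–(23) are compatible only if $kc=qv$ and every inequality used in them is an equality in the limit. Equality in Eq.(23) gives $\zeta\to\nu\sqrt u$ in $L^2$. Since $k<1$, the map $\gamma\mapsto\gamma+k\phi(\gamma)$ has a Lipschitz inverse. So $z^\uparrow\to\gamma$ as in Eq.(5), with $\theta=\nu^2/(1+k)^2$. Moreover, $c=\mathbb E\min(\gamma^2,1)=\mathbb E\min(\theta u,1)$, which proves Eq.(4).

Equality in Eqs.(21) and (14) gives $p^2\nu^2=p\|z\|^2+pqv$. Substituting this into $\nu^2=\|z\|^2+2qv+k^2\|r\|^2$ gives $q\nu^2=qv+k^2\|r\|^2$, which is Eq.(6). ∎

**Lemma 5.** *Eq.(6) has at most one solution with $k<1$. Any such solution satisfies $\theta\le pv$.*

*Proof.* Regard $c$, $k$ and $R=\mathbb E\phi(\gamma)^2$ as functions of $\theta$ on the interval where $k<1$. They are differentiable by dominated convergence, since $u$ has no atoms. Let
$$\chi=\frac{\theta c'}{c}=\frac{\mathbb E[\theta u;\ \theta u<1]}{c}\in[0,1].$$
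Then $\theta k'=-k\chi$ and $R\ge\chi c$. Where $y=\sqrt{\theta u}>1$, differentiating $\gamma+k/\gamma=(1+k)y$ gives
$$(1-k/\gamma^2)\,\theta\gamma'=\tfrac12(1+k)y-k\chi\,(y-1/\gamma)>0 .$$
So $\phi(\gamma)$ decreases there, and hence $\theta R'\le\chi c$.

Let $\Phi(\theta)=\theta(1+k)^2-v-k^2R/q$. Using $k^2c/q=kv$, we obtain
$$\theta\Phi'\ge\theta(1+k)^2-2\theta k(1+k)\chi-kv\,\chi(1-2\chi).$$
At a zero of $\Phi$, we have $v\le\theta(1+k)^2\le2\theta(1+k)$. Since $\chi(1-2\chi)\le1-\chi$, it follows that $\Phi'\ge1-k^2>0$ at every zero. Thus there is at most one zero.

Finally, $R\le c$ and Eq.(6) give $\theta(1+k)\le v$, while $\theta k\ge ck=qv$. Hence $\theta\le pv$. ∎

### 3.4 Proofs of the Theorems

**Proof of Theorem 1:** We first show that $z_n^\uparrow\to\gamma$ in $L^2$ for every stationary sequence.

Condition (A) with $p\le1/2$ implies (B). Under (B), we have $p\kappa\le4pq\le1$, and Lemma 3 gives the limit $\varepsilon^\uparrow=\sqrt{pvu}$.

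In the remaining cases, $p>1/2$. By Lemmas 3 and 4, every subsequence has a further subsequence converging to the profile of a solution of Eq.(6) with $k<1$. In particular, such a solution exists. It is unique by Lemma 5, so the whole sequence converges. If $p\kappa\le1$, substitution shows that the solution is $\theta=pv$, with $k=q/p$.

Now apply this to the trajectory (12). We get
$$\|x_{t+1}\|^2\to\mathbb E\,\eta(\gamma)^2,\qquad\|Qx_t\|^2=\|z_t\|^2-pv\to\mathbb E\gamma^2-pv .$$
By interlacing, the singular value distribution functions of $Z^{(t)}$ and $Z^{(t)}-X^*$ differ by at most $H^*/L$. This gives the limiting spectrum. It also gives the rank, because $\gamma$ has no atom at $1$.

Finally, if $\theta\overline u\le1$, then $x_t\to0$. So $z_t\to\varepsilon$ and $\sqrt{pvu}=\gamma\le1$, which forces $p\kappa\le1$. Hence $\theta>1/\overline u$ when $p\kappa>1$. ∎

**Proof of Theorem 2:** Here $q>1/2$, and $\varepsilon^\uparrow=\sqrt{pvu}$ has supremum $1$. So $\eta(\varepsilon)=0$, and the zero start gives $x_t=0$ for all $t$.

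Let $U\in\mathcal H$ be obtained by applying the indicator of $(1-\delta,\infty)$ to $\varepsilon$. It is a limit of Lipschitz spectral maps of $\varepsilon$. Its profile is the indicator of a set of measure $\vartheta>0$, and $\vartheta\to0$ as $\delta\to0$. By Eq.(11), $\|\Pi U\|\le2\vartheta=o(\|U\|)$. Lemma 1(iii) then gives $\|QU\|^2=(q+o(1))\vartheta$.

For $x_0=aU$ with $a>0$ fixed, it follows that
$$\|z_0\|^2=\|\varepsilon\|^2+(qa^2+o(1))\vartheta,\qquad\langle z_0,U\rangle=(1+qa+o(1))\vartheta .$$
By Lemma 1(i), the top fraction $\vartheta$ of $z_0^\uparrow$ has average at least $1+qa+o(1)$.

The function $\overline\psi(\gamma)=\gamma^2/2-\psi(\gamma)$ is convex and nondecreasing. It vanishes on $[0,1]$, and $\overline\psi(1+y)=y^2+O(y^3)$ as $y\downarrow0$. Jensen's inequality gives
$$F(z_0)-F(\varepsilon)\le\vartheta\left\{\tfrac12qa^2-\overline\psi(1+qa)+o(1)\right\}.$$
Since $q>1/2$, the right-hand side is negative if we take $a$ small and then $\delta$ small. By continuity, $F(z_0)<F(\varepsilon)$ also holds for $x_0=f(\varepsilon)$ with some Lipschitz $f$. Eq.(13) and the Lipschitz property of $F$ now give, for all $t$,
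$$\|Qx_t\|=\|z_t-\varepsilon\|\ge F(\varepsilon)-F(z_0)>0 .\qquad∎$$

**Proof of Theorem 3:** Let $y_n$ be the image of $X^*$. The norms $\|y_n\|$ are bounded. The expected rank proportion of $X^*$ is asymptotically at most $\rho_n=\Pr(\sqrt u>\sqrt{\overline u}-1/n)$, which tends to zero.

The images $z_t\in\varepsilon+Q\mathcal H$ of $Z^{(t)}-X^*$ satisfy $z_{t+1}=z_t-Q\phi(y_n+z_t)$. By Eq.(13), $Q\phi(y_n+z_t)\to0$ as $t\to\infty$, and
$$F(z_t)\le F(y_n+z_0)+\|y_n\|\le\|\varepsilon\|+2\|y_n\| .$$
By Lemma 2, $\|\phi(y_n+z_t)-\phi(z_t)\|^2\le16\rho_n$. So if we choose any sufficiently large $t_n$ for each $n$, the sequence $z_{t_n}$ is stationary, and $x_{t_n+1}-\eta(z_{t_n})\to0$. The proof of Theorem 1 applies to this sequence, with $\rho_n$ in place of $H^*/L$. ∎

## 4 Conclusions

We determined the limiting spectrum of the matrix imputed by VBEM, and with it the rank and the generalization error in the presence of missing entries. Imputation deforms the Marcenko-Pastur law in an explicit way. The limit is independent of the admissible start at all observation rates exactly when $v(1+\sqrt\alpha)^2\le2$.

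Our results concern the flat prior, and the dimension tends to infinity before the number of iterations. We make no claim about the opposite order of limits. For $\kappa>2$, condition (C) is only sufficient, and the limit at observation rates covered by neither (B) nor (C) remains open. Theorem 2 shows that an answer for all of those rates must involve the start.
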